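# Weak recovery in the hypergraph stochastic block model is within a factor $r$ of reconstruction on hypertrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study weak recovery in the sparse $r$-uniform hypergraph stochastic block model (HSBM), with any number of communities, any prior, and any connection tensor under which all communities have the same expected degree. Impossibility results for this problem usually come from reconstruction on hypertrees or from the second moment method. Neither method is exact in general.

We determine the worst-case loss of both methods. We prove that the weak recovery threshold is at most $r$ times the reconstruction threshold, and that the factor $r$ is optimal for every $r$. In particular, the two thresholds are within a factor of two for graphs. We also prove that if no hyperedge is more than $B$ times as likely as an average one, then the second moment method loses at most a factor $(B-1)^2/(B\log B-B+1)$. This factor is optimal for every $B>1$. Neither result needs a convexity assumption, and hard constraints are allowed.

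As consequences, we obtain two-sided bounds on reconstruction thresholds whose ratio does not depend on the alphabet size, and we close the factor $\Theta(r)$ gap left by Gu and Pandey for the two-community HSBM.

## 1 Introduction

### 1.1 Hypergraph stochastic block model

In a stochastic block model, vertices carry hidden labels, and the probability of an edge depends on the labels of its endpoints. We consider the following general hypergraph version.

Fix $q,r\ge2$, a distribution $\pi$ on $[q]$ with full support, and a symmetric function $\psi:[q]^r\to\mathbb R_{\ge0}$ with $\psi\not\equiv1$. We assume that
$$\sum_{x_2,\dots,x_r}\psi(x,x_2,\dots,x_r)\,\pi(x_2)\cdots\pi(x_r)=1\qquad\text{for all }x\in[q].\tag{1}$$
The vertices $v\in V=[n]$ receive i.i.d. labels $X_v\sim\pi$. Each $r$-subset $e$ is then a hyperedge of $G$ independently with probability $d\,\psi(X_e)/\binom n{r-1}$. Eq. (1) says that every community has expected degree $d+o(1)$. When the expected degrees differ, vertex degrees already reveal the communities in part.

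Let $V_x=\{v:X_v=x\}$. We say *weak recovery* is possible if, for some $\epsilon>0$, a possibly inefficient and randomized estimator outputs a set $U\subseteq V$ such that asymptotically almost surely (a.a.s.)
$$\max_{x,y}\left(\frac{|U\cap V_x|}{|V_x|}-\frac{|U\cap V_y|}{|V_y|}\right)\ge\epsilon .$$
This property is monotone in $d$. We denote its threshold by $d_{\rm wr}$.

The *two-community model* of Gu and Pandey [GP24] has $q=2$, uniform $\pi$, and
$$\psi(x)=1-\lambda+\lambda2^{r-1}\mathbf 1\{x_1=\dots=x_r\}.$$
Here recovery is possible above the Kesten–Stigum (KS) threshold $(r-1)d\lambda^2=1$ [PZ21, SZ22]. The KS threshold is tight for $r\le4$ [MNS15, GP23, Gu26], and fails to be tight for some parameters when $r\ge5$ [GP24]. It is also tight for the symmetric three-community graph model [MSS23, OAI26].

These tightness results use the inequality $d_{\rm wr}\ge d_{\rm rec}$, where $d_{\rm rec}$ is the reconstruction threshold on the corresponding hypertree (Section 1.2). For the two-community model at large degree, [GP24] obtained in this way a lower bound that differs from their upper bound by a factor $\Theta(r)$. They named a possible difference between $d_{\rm wr}$ and $d_{\rm rec}$ as one source of this gap.

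Our first result determines how large that difference can be, over all models.

**Theorem 1 (Reconstruction determines weak recovery up to a factor $r$).** *For every $q,r,\pi,\psi$,*
$$d_{\rm rec}\le d_{\rm wr}\le r\,d_{\rm rec}.$$

The first inequality is known ([MNS15] and [Gu23, Theorem 5.15]). Our contribution is the second.

Our second result concerns the second moment method. For a distribution $\alpha$ on $[q]^2$, let $(x_i,x_i')_{i\le r}$ be i.i.d. with law $\alpha$, and define
$$c(\alpha)=\mathbb E\big[(\psi(x)-1)(\psi(x')-1)\big],\qquad I(\alpha)=D(\alpha\|\pi\otimes\pi).$$
Here $D$ is the KL divergence, and logarithms are natural. The *second moment threshold* is
$$d_2=\inf\left\{\frac{r\,I(\alpha)}{c(\alpha)}:\ \alpha\text{ has both marginals }\pi,\ c(\alpha)>0\right\}.$$
Define also
$$\Lambda(a)=a\log a-a+1,\qquad \Gamma(B)=\frac{(B-1)^2}{\Lambda(B)},\qquad I_0=\mathbb E_{\pi^{\otimes r}}\Lambda(\psi).$$

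**Theorem 2 (Converse to the second moment method).** *If $\psi\le B$, then*
$$d_2\le d_{\rm wr}\le\Gamma(B)\,d_2 .$$

The first inequality is the usual second moment bound, proved for graphs in [BMNN16]. The second is new. The factor $\Gamma(B)$ does not depend on $q$, $r$ or $\pi$. It tends to $2$ as $B\to1$, which corresponds to the large degree regime.

Both factors are optimal.

**Theorem 3 (Asymptotic thresholds and sharpness).**

*(i) Fix $r$ and consider hypergraph $q$-coloring, where $\pi$ is uniform and $\psi$ is proportional to the indicator of not being monochromatic. As $q\to\infty$,*
$$d_{\rm rec}\sim q^{r-1}\log q,\qquad d_{\rm wr}\sim d_2\sim r\,q^{r-1}\log q .$$

*(ii) Consider two-community models with $r\to\infty$, $\lambda=\lambda(r)\neq0$ and $\max\psi\le e^{o(r)}$. Then*
$$d_{\rm wr}\sim\frac{r\log2}{I_0}.$$
*If $\lambda=(B-1)/(2^{r-1}-1)$ for a fixed $B>1$, so that $\max\psi=B$, then $d_{\rm wr}/d_2\to\Gamma(B)$.*

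Part (ii) covers all disassortative models and the large degree regime. In these cases the upper bound of [GP24, Theorem 2] is asymptotically exact, so their $\Theta(r)$ gap becomes $1+o(1)$. Table 1 collects the extremal examples.

| Model | $d_{\rm wr}/d_{\rm rec}$ | $d_{\rm wr}/d_2$ |
|---|---|---|
| any model with $\psi\le B$ | in $[1,r]$ | in $[1,\Gamma(B)]$ |
| two communities, $r=2$ | $1$ | $1$ |
| $q$-coloring, $q\to\infty$ | $\to r$ | $\to1$ |
| two communities, $\max\psi=B$, $r\to\infty$ | not computed here | $\to\Gamma(B)$ |

*Table 1: Losses of the two methods. The second row is classical, with all three thresholds equal to $\lambda^{-2}$. The other rows are Theorems 1–3.*

An exact, infinite-dimensional formula for $d_{\rm wr}$ was proved in [CKPZ18] under a convexity hypothesis, which assortative models generally violate (see [DM24, MSS24]). For the models covered there, we expect that Theorem 1 can also be derived from that formula, although we have not seen it stated. Our proofs do not use the formula.

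### 1.2 Reconstruction on hypertrees

In the broadcasting on hypertrees (BOHT) model of degree $d$, every vertex of a rooted hypertree $T$ has $\mathrm{Pois}(d)$ downward hyperedges, each containing $r-1$ new vertices. The root $\rho$ has label $\sigma_\rho\sim\pi$. Below a vertex with label $x$, each hyperedge independently receives child labels $(x_2,\dots,x_r)$ with probability $\psi(x,x_2,\dots,x_r)\prod_{i\ge2}\pi(x_i)$.

Let $T_k$ be the hypertree up to level $k$, and let $L_k$ be its last level. The posteriors $\mathbb P[\sigma_\rho=\cdot\mid T_k,\sigma_{L_k}]$ form a backward martingale, with limit $Y^0_\rho$. We write $P_\infty(d)$ for the channel $\sigma_\rho\mapsto Y^0_\rho$. *Reconstruction* is possible if $\mathbb P[Y_\rho^0\ne\pi]>0$. Its threshold is $d_{\rm rec}$.

Theorem 1 follows from a stronger statement: the hypergraph of degree $rd$ reveals everything that the hypertree of degree $d$ does, up to a choice from a short list. We say a channel $Q$ is *degraded* from $P$ if it is obtained by post-processing the output of $P$. The *joint type* of two labelings of $V$ is their empirical joint distribution. Distances between distributions are in $\ell_1$.

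**Theorem 4 (List recovery).** *Let $Q:[q]\to\mathcal W$ be a channel with finite output alphabet that is degraded from $P_\infty(d)$, and let $\gamma>0$. Given the HSBM of degree $rd$, one can compute a list of at most $e^{\gamma n}$ labelings in $\mathcal W^V$ that a.a.s. contains a labeling whose joint type with $X$ is within $\gamma$ of $\pi(x)Q(w|x)$.*

**Corollary 5 (Accuracy).** *Suppose that each label in the HSBM of degree $rd$ is revealed independently with probability $\eta>0$. For every $\epsilon>0$, some estimator a.a.s. labels correctly at least a fraction $\mathbb E\max_xY^0_\rho(x)-\epsilon$ of the vertices, where $Y_\rho^0$ refers to the BOHT model of degree $d$.*

Theorem 1 can also be read as a non-reconstruction result. Together with Theorem 2, it immediately gives the following.

**Corollary 6 (Alphabet-free bounds on the reconstruction threshold).** *If $\psi\le B$, then*
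$$d_2/r\le d_{\rm rec}\le\Gamma(B)\,d_2.$$

For example, consider a reversible Markov chain whose transition probabilities satisfy $P(x,y)\le2\pi(y)$. Its reconstruction threshold on Poisson trees is determined by $d_2$ within a factor $2\Gamma(2)<5.2$, for any number of states.

We now describe the proof of Theorem 4. Assign each hyperedge to a random one of its vertices, called its *head*. At degree $rd$, a vertex heads about $\mathrm{Pois}(d)$ hyperedges, and following hyperedges away from their heads produces the BOHT model of degree $d$. This is the origin of the factor $r$. The proof then has two parts.

The first part is a counting bound. Different vertices head independent sets of hyperedges. This implies that few labelings are predictable, in the sense that the value at each vertex is nearly determined by the values below it.

The second part constructs a predictable labeling that is informative about $X$. The limiting posteriors are natural candidates, since belief propagation computes each of them from those of its children. However, the counting bound requires a finite alphabet, and belief propagation could amplify rounding err. We therefore reveal a small fraction $\epsilon$ of the labels. For almost every $\epsilon$, the influence of level $R$ on the root is summable in $R$. A strong data processing inequality then shows that rounding to precision $\delta$ at a deep level changes the root posterior by much less than $\delta$.

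### 1.3 Organization

Section 2 proves Theorems 4 and 1, with technical lemmas deferred to Appendix A. Section 3 proves the upper bound in Theorem 2. Appendix B proves the remaining results, and Appendix C discusses related methods and open questions.

## 2 Reconstruction on hypertrees

### 2.1 Preliminaries

We work with an ordered Poisson version of the HSBM. Let $\mu_n=1/(rn^{r-1})$. At degree $d$, given $X$, each tuple $e\in V^r$ appears $G_e\sim\mathrm{Pois}(d\mu_n\psi(X_e))$ times, independently. The head of $e$ is its first entry.

Guarantees that hold a.a.s. pass between the two versions. Indeed, given $X$, the Poisson version has no repeated hyperedges and no hyperedges with repeated vertices, with probability bounded below. We may either condition on this event or delete the defects. In both cases, after forgetting the order, hyperedges are independent and have the HSBM probabilities up to factors $1+O(1/n)$. The total variation distance to the HSBM is therefore $o(1)$. Since $\psi$ is symmetric, the order can be restored uniformly at random.

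Let $S$ be a labeling, by a finite set $\mathcal S$, of an ordered hypergraph or a hypertree. Fix a degree cap $\Delta$. We define the *view* $A_v^j(S)$ below $v$ recursively. Put $A^0_v=\varnothing$. If $v$ heads more than $\Delta$ hyperedges, put $A_v^{j+1}=*$. Otherwise, let $A_v^{j+1}$ be the multiset of tuples
$$\big((S_{u_2},A^j_{u_2}),\dots,(S_{u_r},A^j_{u_r})\big)$$
over the hyperedges $(v,u_2,\dots,u_r)$. Views of a given depth range over a finite set. By induction, $A_v^j$ is a function of $A_v^{j+1}$.

Give every vertex an independent uniform mark in $[0,1]$. A *local rule* assigns to $v$ a value $S_v\in\mathcal S$ that is a fixed function of boundedly many levels of the hypertree rooted at $v$, including its labels and marks. The rule is *$\gamma$-predictable* if there exist $R$, $\Delta$ and a strictly positive Markov kernel $k$ from views to $\mathcal S$ such that, in the BOHT model,
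$$\mathbb E\big[-\log k(S_\rho\mid A^R_\rho)\big]<\gamma .$$

### 2.2 Counting predictable labelings

**Proposition 7 (Counting bound).** *For any $\mathcal S,R,\Delta$ and any Markov kernel $k$, there is a constant $C$ such that*
$$\mathbb E\Big[\sum_{S\in\mathcal S^V}\prod_{v\in V}k\big(S_v\mid A_v^R(S)\big)\ \Big|\ X\Big]\le(n+1)^C .$$

*Proof.* Let $\mathcal Z$ be the finite set of pairs $(s,A)$ consisting of a value and a depth-$R$ view. For any $Z\in\mathcal Z^V$, let $E_v(Z)$ be the multiset of tuples $(Z_{u_2},\dots,Z_{u_r})$ over the hyperedges headed by $v$.

The map $S\mapsto Z=(S_v,A_v^R(S))_{v\in V}$ is injective. On its image, $E_v(Z)$ determines $A_v^{R+1}$, and hence $A^R_v=a(E_v(Z))$ for a fixed function $a$. Define a Markov kernel with values in $\mathcal Z$ by
$$k'\big((s,A)\mid E\big)=k(s\mid A)\,\mathbf 1\{A=a(E)\}.$$
The sum in the statement is at most $\sum_{Z\in\mathcal Z^V}\prod_vk'(Z_v\mid E_v(Z))$.

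Fix $Z$, and let $\tau$ be the joint type of $(X,Z)$. Given $X$, the multisets $E_v(Z)$ are independent Poisson processes. The intensity of $E_v(Z)$ depends only on $X_v$ and $\tau$. Therefore
$$\mathbb E\Big[\prod_vk'(Z_v\mid E_v(Z))\ \Big|\ X\Big]=\prod_vk_\tau(Z_v\mid X_v)$$
for a Markov kernel $k_\tau:[q]\to\mathcal Z$. For fixed $\tau$, the right side sums to $1$ over all $Z\in\mathcal Z^V$, and so to at most $1$ over those of joint type $\tau$. There are at most $(n+1)^{q|\mathcal Z|}$ joint types. ∎

### 2.3 Constructing predictable labelings

**Proposition 8 (Predictable reconstruction).** *Let $Q:[q]\to\mathcal W$ be degraded from $P_\infty(d)$, with $\mathcal W$ finite. For every $\gamma>0$, the BOHT model of degree $d$ has a $\gamma$-predictable local rule $S$ and a channel $f:\mathcal S\to\mathcal W$ with the following property. If $W\sim f(\cdot|S_\rho)$, then the law of $(\sigma_\rho,W)$ is within $\gamma$ of $\pi(x)Q(w|x)$.*

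For $\epsilon\in[0,1)$, let $\omega_v=\sigma_v$ if the mark of $v$ is below $\epsilon$, and let $\omega_v=*$ otherwise. Let $\mathcal F_{v,k}$ be generated by the hypertree rooted at $v$, its variables $\omega$, and its labels at depth at least $k$. Define
$$\mathcal F_v=\bigcap_k\mathcal F_{v,k},\qquad Y_v=\mathbb P[\sigma_v=\cdot\mid\mathcal F_v].$$
For $\epsilon=0$ we recover $Y^0_\rho$. The law of $Y_v$ given $\sigma_v=x$ has density $Y_v(x)/\pi(x)$ with respect to its unconditional law.

Let $\mathcal U_R$ consist of $T_R$ and the variables $\omega$ at levels less than $R$. The conditional probability of a labeling $z$ of $T_R$, given either $\mathcal F_\rho$ or $(\mathcal U_R,Y_{L_R})$, is proportional to
$$\mathbb P[\sigma_{T_R}=z\mid\mathcal U_R]\prod_{u\in L_R}\frac{Y_u(z_u)}{\pi(z_u)}.\tag{2}$$
This follows from Bayes' rule at finite depth and backward martingale convergence. The limiting normalizing constant is positive because $Y_u(\sigma_u)>0$ almost surely.

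We write $i(\cdot\,;\cdot\mid\mathcal G)$ for mutual information under the conditional law given $\mathcal G$. It is a random variable. Define
$$\beta_R=\mathbb E\sum_{u\in L_R}i(\sigma_\rho;\sigma_u\mid\mathcal F_\rho).$$

**Lemma 9 (Summable influence).** *For almost every $\epsilon\in(0,1)$, we have $\sum_R\beta_R<\infty$.*

For $\delta=2^{-j}$ and a shift $s\in[0,1]$, round a probability vector $y$ to
$$K(y)=\Big(\big\lfloor(\log y(x)-s)/\delta\big\rfloor\Big)_{x\in[q]},$$
with the value $-\infty$ when $y(x)=0$. Let $\widehat Y$ be the posterior of $\sigma_\rho$ given $\mathcal U_R$ and $(K(Y_u))_{u\in L_R}$.

**Lemma 10 (Rounding is self-correcting).** *Suppose $\beta_R\to0$, and let $s$ be uniform on $[0,1]$ and independent of everything else. For every $p\in(0,1)$ there exists $R\ge1$ such that, for all small enough $\delta$,*
$$\mathbb P\big[K(\widehat Y)\ne K(Y_\rho)\big]\le p.\tag{3}$$

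Let $K^M(y)$ be $K(y)$ with the coordinates satisfying $y(x)<e^{-M}$ replaced by $-\infty$. It takes at most $(M/\delta+3)^q$ values.

**Lemma 11 (Finite alphabet).** *There is a function $\chi$, depending only on $q,r,d$, with $\chi(p)\to0$ as $p\to0$, such that the following holds. If (3) holds for fixed $\epsilon,R,\delta,s$, then*
$$\liminf_{M\to\infty}H\big(K^M(Y_\rho)\mid\mathcal U_R,\ (K^M(Y_u))_{u\in L_1\cup L_R}\big)\le\chi(p).$$

Lemmas 9–11 are proved in Appendix A.

*Proof of Proposition 8.* Choose $\epsilon$ as in Lemma 9, small enough that $H(\omega_\rho)<\gamma/3$. The variable $Y_\rho^0$ is $\mathcal F_\rho$-measurable, and $Y_\rho$ is a sufficient statistic of $\mathcal F_\rho$ for $\sigma_\rho$. Hence $Q$ is obtained by applying some channel $f_0$ to $Y_\rho$. We regard $f_0(y)$ as a probability vector on $\mathcal W$.

Choose $p<\min\{1,\gamma/3\}$ with $\chi(p)<\gamma/3$. For each $s$, the partitions defined by $K$ increase as $\delta\to0$ and separate points. So
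$$\mathbb E\big\|f_0(Y_\rho)-\mathbb E[f_0(Y_\rho)\mid K(Y_\rho)]\big\|_1\to0.\tag{4}$$
Apply Lemma 10 with $p/2$ and average over $s$. This gives fixed $R,\delta,s$ for which the left sides of (3) and (4) sum to at most $p$.

By Lemma 11, choose $M$ such that the conditional entropy there is below $\gamma/3$ and $\mathbb P[K^M(Y_\rho)\ne K(Y_\rho)]<\gamma/6$. Put $S_v=(\omega_v,K^M(Y_v))$. Let $f$ be the conditional expectation in (4), evaluated at $K^M(Y_\rho)$. The resulting law of $(\sigma_\rho,W)$ is within $2\gamma/3$ of the target. Moreover, the entropy of $S_\rho$ given $T_R$ and the values of $S$ at levels $1,\dots,R$ is below $2\gamma/3$.

Let $k$ be the corresponding conditional law, mixed with a small amount of the uniform distribution. Then $-\log k$ is bounded and has expectation below $\gamma$. On views affected by the degree cap, take $k$ to be uniform.

Finally, take $\Delta$ large, and approximate the finite-valued measurable function $S_\rho$ in probability by a local rule. Since $-\log k$ is bounded and $T_R$ has finite expected size, these steps change the expected loss and the law of $(\sigma_\rho,W)$ by arbitrarily small amounts. ∎

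### 2.4 Finishing the proof

*Proof of Theorem 4.* Apply Proposition 8 with $\gamma/2$. From $G$, compute
$$\mathcal L=\Big\{S\in\mathcal S^V:\prod_vk\big(S_v\mid A_v^R(S)\big)\ge e^{-\gamma n/2}\Big\}.$$
By Proposition 7 and Markov's inequality, $|\mathcal L|\le e^{\gamma n}$ a.a.s. If this fails, output the empty list. Otherwise, pass every $S\in\mathcal L$ through $f$ coordinatewise, using the same fresh uniform variable at $v$ for all members of $\mathcal L$. Output the resulting labelings.

Let $S^*$ be obtained by applying the local rule to $(G,X)$, following hyperedges away from their heads. To any fixed depth, the labeled neighborhoods of two distinct vertices converge in total variation to independent BOHT models of degree $rd/r=d$. By Chebyshev's inequality, vertex averages of bounded local functions converge in probability to their BOHT expectations.

In particular, the average of $-\log k(S_v^*\mid A^R_v(S^*))$ is a.a.s. below $\gamma/2$, so $S^*\in\mathcal L$. For the same reason, the image of $S^*$ has the required joint type. ∎

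To choose from the list, we hold out a few hyperedges. Let $\nu=\psi\,\pi^{\otimes r}$ be the law of the labels on a hyperedge. For a channel $Q$, define
$$b(Q)=\big\|Q^{\otimes r}\nu-Q^{\otimes r}\pi^{\otimes r}\big\|_1 .$$
For a labeling $W$, let $Q_W(\cdot|x)$ be its empirical distribution on $V_x$.

**Lemma 12 (Selection).** *For every finite $\mathcal W$ and all $b_0,d'>0$, there exists $\gamma>0$ with the following property. Suppose that from the HSBM of degree $d$ one can compute a list of at most $e^{\gamma n}$ labelings in $\mathcal W^V$ that a.a.s. contains some $W$ with $b(Q_W)\ge b_0$. Then weak recovery is possible at degree $d+d'$.*

**Lemma 13 (Reconstruction is visible on hyperedges).** *If reconstruction is possible at degree $d$, then some channel $Q$ with finite output alphabet, degraded from $P_\infty(d)$, satisfies $b(Q)>0$.*

Both lemmas are proved in Appendix A.

*Proof of Theorem 1.* Let $d>r\,d_{\rm rec}$. Write $d=rd_0+d'$, where $d'>0$ and reconstruction is possible at degree $d_0$. Take $Q$ from Lemma 13. For every small enough $\gamma$, Theorem 4 gives at degree $rd_0$ a list of size at most $e^{\gamma n}$ that a.a.s. contains some $W$ with $b(Q_W)\ge b(Q)/2$. Lemma 12 then gives weak recovery at degree $d$. ∎

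## 3 HSBM weak recovery upper bound

In this section we prove $d_{\rm wr}\le\Gamma(B)d_2$. We compare the HSBM with a Gaussian model, and show that in the Gaussian model a large second moment forces a large KL divergence. We use the following consequence of a convexity theorem of Chen [Che23], whose short proof we recall.

**Lemma 14.** *Let $\mathsf N$ be a standard Gaussian measure, and let $P$ be a finite mixture of its translates. Then $D(\mathsf N\|P)\le D(P\|\mathsf N)$.*

*Proof.* The function $h=\log(dP/d\mathsf N)$ is convex and Lipschitz. For $\theta>0$, the Boué–Dupuis formula [BD98, Leh13] gives
$$\Phi(\theta):=\frac1\theta\log\mathbb E_{\mathsf N}e^{\theta h}=\sup_u\mathbb E\Big[h\Big(\mathsf B_1+\theta\int_0^1u_t\,dt\Big)-\frac\theta2\int_0^1|u_t|^2dt\Big].$$
Here $\mathsf B$ is a Brownian motion, and $u$ ranges over adapted square-integrable processes. Thus $\Phi$ is a supremum of convex functions, and is convex. We have $\Phi(0^+)=-D(\mathsf N\|P)$, $\Phi(1)=0$ and $\Phi'(1)=D(P\|\mathsf N)$. The claim is the tangent inequality $\Phi(0^+)\ge\Phi(1)-\Phi'(1)$. ∎

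Let
$$\ell(x)=\prod_{e\in V^r}\psi(x_e)^{G_e}\,e^{-d\mu_n(\psi(x_e)-1)}$$
be the likelihood ratio of the labeling $x$ against the null model $\psi\equiv1$. If $\alpha_{X,x}$ denotes the joint type, the Poisson generating function gives
$$\mathbb E[\ell(x)\mid X]=\exp\big(dn\,c(\alpha_{X,x})/r\big).\tag{5}$$

*Proof of the upper bound in Theorem 2.* Write $\Gamma=\Gamma(B)$, and let $d>\Gamma d_2$. Choose a coupling $\alpha$ and $\epsilon>0$ such that
$$\frac{d\,c(\alpha)}{r\Gamma}-I(\alpha)>4\epsilon.\tag{6}$$
The estimator may add uniformly random hyperedges, replacing $d\psi$ by $d\psi+\eta$. For small $\eta>0$, this preserves (6) and the bound $B$. So we may assume that $\psi$ is strictly positive.

Choose joint types $\alpha_n\to\alpha$ whose two marginals equal a common type $\pi_n$. Let $\mathcal T$ be the set of labelings of type $\pi_n$. In the first two steps, $X$ is uniform on $\mathcal T$.

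**Step 1: comparison with Gaussian observations.** Observe both a hypergraph of degree $s$ and the variables $\sqrt{w\mu_n}\,(\psi(X_e)-1)+g_e$ for $e\in V^r$, where $g$ is standard Gaussian. Let $F(s,w)$ be the KL divergence of the law of these observations from their null law. Let $m_e$ be the posterior mean of $\psi(X_e)$. Then
$$\partial_sF=\mu_n\sum_e\mathbb E\,\Lambda(m_e),\qquad\partial_wF=\frac{\mu_n}2\sum_e\mathbb E(m_e-1)^2 .\tag{7}$$
These are the Poisson and Gaussian information–estimation identities [GSV05, GSV08]. To verify them, write $F=\mathbb E_{\rm null}[Z\log Z]$, where $Z$ is the likelihood ratio. Under the null law, $Z$ is a martingale in $s$ that jumps to $Zm_e$ at rate $\mu_n$ for each $e$. It is also a continuous martingale in $w$, with quadratic variation rate $Z^2\mu_n\sum_e(m_e-1)^2$. Itô's formula gives (7).

The function
$$\frac{\Lambda(a)}{(a-1)^2}=\int_0^1\frac{1-t}{1+t(a-1)}\,dt\tag{8}$$
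is decreasing in $a$. Hence $\Lambda(a)\ge(a-1)^2/\Gamma$ on $[0,B]$. By (7), $F(td,\,2(1-t)d/\Gamma)$ is non-decreasing in $t$. Therefore
$$F(d,0)\ge F(0,2d/\Gamma)=:F_0 .$$

**Step 2: the Gaussian model.** Put $t(x)=\big(\sqrt{2d\mu_n/\Gamma}\,(\psi(x_e)-1)\big)_e$. Given $X$, let $X'$ be uniform on $\mathcal T_X=\{x:\alpha_{X,x}=\alpha_n\}$. Then $X'$ is uniform on $\mathcal T$, and both of the following quantities are deterministic:
$$J:=\log\frac{|\mathcal T|}{|\mathcal T_X|}=I(X;X')=nI(\alpha)+o(n),\qquad O:=\langle t(X),t(X')\rangle=\frac{2dn}{r\Gamma}\,c(\alpha_n).$$
Let $P_X$ be the conditional law of $t(X')+g$ given $X$. Restricting the sum to $\mathcal T_X$, we obtain
$$F_0=\mathbb E\log\frac1{|\mathcal T|}\sum_{x\in\mathcal T}e^{\langle t(X)+g,\,t(x)\rangle-|t(x)|^2/2}\ \ge\ O-J-\mathbb E\,D(\mathsf N\|P_X).$$
By Lemma 14 and the data processing inequality,
$$\mathbb E\,D(\mathsf N\|P_X)\le\mathbb E\,D(P_X\|\mathsf N)=F_0+I(X;\,t(X')+g)\le F_0+J .$$
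Thus $F_0\ge O/2-J$. By (6) and Step 1, $F(d,0)\ge4\epsilon n$ for large $n$.

**Step 3: the estimator.** Let $Z=|\mathcal T|^{-1}\sum_{x\in\mathcal T}\ell(x)$, so that $\mathbb E\log Z=F(d,0)$. Adding or deleting a hyperedge changes $\log Z$ by a bounded amount. By the Poincaré inequality for Poisson variables, its variance given $X$ is at most a constant times $n$. Its conditional law does not depend on $X\in\mathcal T$. Hence $\log Z\ge3\epsilon n$ a.a.s.

The model with i.i.d. labels can be coupled with this one so that the expected numbers of differing labels and hyperedges are of order at most $\sqrt n$. So $\log Z\ge2\epsilon n$ a.a.s. for i.i.d. labels, to which we now return.

Sample $W\in\mathcal T$ with probability proportional to $\ell(W)$. By (5), the labelings with $c(\alpha_{X,x})\le\epsilon r/d$ contribute at most $e^{\epsilon n}$ to $Z$ in expectation. Therefore $c(\alpha_{X,W})>\epsilon r/d$ a.a.s. Since $|\psi-1|\le B$, we also have $c(\alpha_{X,W})\le B\,b(Q_W)+o(1)$ a.a.s.

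Lemma 12, applied to the list $\{W\}$, gives weak recovery at every degree above $d$. Since $d>\Gamma d_2$ was arbitrary, the proof is complete. ∎

## A Reconstruction on hypertrees

### A.1 Summable influence

*Proof of Lemma 9.* Let $h(\epsilon)=H(\sigma_\rho\mid\mathcal F_\rho)$. We can pass from $\epsilon$ to $\epsilon+t$ by revealing each hidden label independently with probability $t'=t/(1-\epsilon)$. The choice of revealed vertices is independent of the labels. So $h$ is non-increasing, and has a finite derivative almost everywhere.

Fix $m$. Keep only the information gained when exactly one new vertex of $T_m$ is revealed. This gives
$$h(\epsilon)-h(\epsilon+t)\ge\mathbb E\Big[t'(1-t')^{|T_m|}\sum_{u\in T_m}i(\sigma_\rho;\sigma_u\mid\mathcal F_\rho)\Big],$$
where vertices already revealed contribute zero. Divide by $t$ and apply Fatou's lemma. We get $\sum_{R\le m}\beta_R\le-h'(\epsilon)$ for every $m$. ∎

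### A.2 Rounding

*Proof of Lemma 10.* We first record a strong data processing inequality. Suppose every row of a channel $P$ has density in $[e^{-\delta},e^\delta]$ with respect to one probability measure. For input distributions $\xi,\xi'$, Pinsker's inequality gives
$$D(P\xi\|P\xi')\le\chi^2(P\xi\|P\xi')\le e^\delta(e^\delta-1)^2\|\xi-\xi'\|_1^2\le\eta_\delta\,D(\xi\|\xi'),\tag{9}$$
where $\eta_\delta=2e^\delta(e^\delta-1)^2=(2+o(1))\delta^2$.

Fix $s$ and order $L_R$. Let $\mathcal G_u$ be generated by $\mathcal U_R$, the values $K(Y_w)$ for all $w\in L_R$, and the values $Y_w$ for $w<u$. Given $\mathcal G_u$, the variables $\sigma_\rho-\sigma_u-Y_u$ form a Markov chain. For each possible value $x$ of $\sigma_u$, the law of $Y_u$ has density
$$\frac{Y_u(x)}{\mathbb E[Y_u(x)\mid K(Y_u)]}\in[e^{-\delta},e^\delta]$$
with respect to its law given $K(Y_u)$. By the chain rule and (9),
$$\mathbb E\,D(Y_\rho\|\widehat Y)=\mathbb E\sum_{u\in L_R}i(\sigma_\rho;Y_u\mid\mathcal G_u)\le\eta_\delta\,\mathbb E\sum_{u\in L_R}i(\sigma_\rho;\sigma_u\mid\mathcal G_u).$$
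As $\delta\to0$, the field $\mathcal G_u$ increases to the one generated by $(\mathcal U_R,Y_{L_R})$. The last sum is at most $|L_R|\log q$. By (2), martingale convergence and dominated convergence, its expectation tends to $\beta_R$. This remains true after averaging over $s$. Pinsker's inequality now gives
$$\mathbb E\|Y_\rho-\widehat Y\|_1^2\le(4\beta_R+o(1))\,\delta^2 .\tag{10}$$

Put $\zeta=p/(2q+2)$. Choose $a>0$ such that $Y_\rho$ has a coordinate in $(0,a)$ with probability at most $\zeta$. Then choose $R\ge1$ with $16\beta_R<a^2\zeta^3$. By (10), for small $\delta$ we have $\|Y_\rho-\widehat Y\|_1\le a\zeta\delta/2$ except with probability $\zeta$.

The vectors $Y_\rho$ and $\widehat Y$ have the same support. Indeed, $\widehat Y$ is given by (2) with $Y_u$ replaced by $\mathbb E[Y_u\mid K(Y_u)]$, and $K$ records supports. So outside the two exceptional events, the logarithms of their non-zero coordinates differ by at most $\zeta\delta$.

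Since $s$ is independent of $Y_\rho$, the probability that some $\log Y_\rho(x)$ lies within $\zeta\delta$ of $s+\delta\mathbb Z$ is at most $2q\zeta$. If this event is also avoided, the rounded vectors agree. The total failure probability is at most $(2q+2)\zeta=p$. ∎

*Proof of Lemma 11.* Let $\mathcal E_1$ be the event that $K(\widehat Y)=K(Y_\rho)$ and that $K^M(Y_u)=K(Y_u)$ for all $u\in\{\rho\}\cup L_R$. On $\mathcal E_1$, the value $K^M(Y_\rho)$ is a fixed function of the conditioning data. Moreover, $\limsup_{M\to\infty}\mathbb P[\mathcal E_1^c]\le p$.

When $\mathcal E_1$ fails, we use a cruder prediction from the first level. Let $N=|L_1|$. Let $\xi$ be the conditional probability, given $\mathcal F_\rho$, that some $u\in L_1$ has $Y_u(\sigma_u)<e^{-M}$. Then
$$\mathbb E\xi\le qe^{-M}\,\mathbb EN.$$
Let $Y^\circ$ be the posterior of $\sigma_\rho$ further conditioned on there being no such $u$. It satisfies $\|Y^\circ-Y_\rho\|_\infty\le\xi$.

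Compute $\widetilde Y$ from (2) with $R=1$, replacing $Y_u(x)$ by $\exp(s+\delta K^M(Y_u)_x)$. This uses only the conditioning data. When $\xi<1$, each coordinate of $\widetilde Y$ is within a factor $e^{\delta N}$ of the corresponding coordinate of $Y^\circ$.

Let $\mathcal E_2$ be the event that $\xi\le e^{-M/2}$ and that $Y_\rho$ has no coordinate in $[e^{-M},e^{-M/3})$. On $\mathcal E_2$, for large $M$, each coordinate $x$ either has $K^M(Y_\rho)_x=-\infty$ or satisfies
$$|\log Y_\rho(x)-\log\widetilde Y(x)|\le\delta N+2e^{-M/6}\le\delta(N+1).$$
This leaves at most $(2N+4)^q$ possibilities for $K^M(Y_\rho)$.

Let $\iota$ record which of $\mathcal E_1$, $\mathcal E_2\setminus\mathcal E_1$ and $(\mathcal E_1\cup\mathcal E_2)^c$ occurs. The conditional entropy is at most
$$H(\iota)+q\,\mathbb E\big[\log(2N+4)\,\mathbf 1_{\mathcal E_1^c}\big]+q\,\mathbb P[\mathcal E_2^c]\log(M/\delta+3).$$
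For large $M$, the first two terms are bounded by a function $\chi(p)$ as in the statement. For the second term this follows from the Cauchy–Schwarz inequality.

For the last term, take $M=3^m$. The intervals $[e^{-M},e^{-M/3})$ are then disjoint, and $\mathbb P[\xi>e^{-M/2}]\le qe^{-M/2}\,\mathbb EN$. So the probabilities $\mathbb P[\mathcal E_2^c]$ are summable in $m$, which implies $\liminf_m m\,\mathbb P[\mathcal E_2^c]=0$. Since $\log(M/\delta+3)=O(m)$, the last term tends to zero along a subsequence. ∎

### A.3 Selection from the list

*Proof of Lemma 12.* For $\varphi\in[0,1]^V$, let $g_\varphi(x)$ be its average on $V_x$, and put
$$t(\varphi)=\mathbb E_{x\sim\nu}\prod_{i\le r}g_\varphi(x_i)-(\mathbb E_\pi g_\varphi)^r .$$
A symmetric order-$r$ tensor $A$ on $\mathcal W$ is determined by the polynomial $f\mapsto\langle A,f^{\otimes r}\rangle$. This polynomial is determined by its values on the grid $\{0,1/r,\dots,1\}^{\mathcal W}$. By equivalence of norms, there is $b_1>0$ such that $b(Q_W)\ge b_0$ implies $|t(f\circ W)|\ge4b_1$ for some grid point $f$. Replace the list by all the functions $f\circ W$. Its size grows by a constant factor.

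Split the hypergraph into conditionally independent parts of degrees $d$ and $d'$. Compute the list from the first part. From the second part $G'$, compute
$$\widehat t(\varphi)=\frac r{d'n}\sum_eG'_e\prod_{i\le r}\varphi_{e_i}-\Big(\frac1n\sum_v\varphi_v\Big)^r .$$
When $X$ has type $\pi+o(1)$, its conditional mean is $t(\varphi)+o(1)$, uniformly in $\varphi$. Bernstein's inequality for Poisson sums gives $\mathbb P[|\widehat t-t|>b_1\mid X]\le2e^{-c_1n}$ for a constant $c_1>0$.

Take $\gamma<c_1$. By a union bound, the list member $\varphi$ maximizing $|\widehat t|$ a.a.s. has $|t(\varphi)|\ge2b_1$. Both terms in $t(\varphi)$ lie between $(\min g_\varphi)^r$ and $(\max g_\varphi)^r$. Hence $\max g_\varphi-\min g_\varphi\ge2b_1/r$. Including each $v$ in $U$ independently with probability $\varphi_v$ achieves weak recovery. ∎

*Proof of Lemma 13.* Suppose $b(Q)=0$ for every finite quantization $Q$ of $P_\infty=P_\infty(d)$. Then $P_\infty^{\otimes r}\nu=P_\infty^{\otimes r}\pi^{\otimes r}$. Let $Y_1,\dots,Y_r$ be independent copies of $Y_\rho^0$, and put
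$$m(x)=\sum_{x_2,\dots,x_r}\psi(x,x_2,\dots,x_r)\prod_{i\ge2}Y_i(x_i).$$
The equality of measures says that $\sum_xY_1(x)m(x)=1$ almost surely. Averaging over $Y_1$ gives $\sum_x\pi(x)m(x)=1$.

With positive probability, the root has exactly one downward hyperedge. By (2), conditionally on this event $Y^0_\rho$ is distributed as $\pi m$. So for an independent copy $m'$ of $m$,
$$\sum_x\pi(x)(m(x)-1)(m'(x)-1)=0\quad\text{almost surely.}$$
The expected square of the left side is the squared Frobenius norm of the second moment matrix of $\sqrt\pi\,(m-1)$. Hence $m\equiv1$ almost surely. Eq. (2) with $R=1$ then gives $Y_\rho^0=\pi$, a contradiction. ∎

## B Proofs of remaining results

### B.1 Second moment lower bound

The following bound implies the first inequality in Theorem 2.

**Proposition 15.** *Let $d_*$ be the infimum of $rI(\alpha)/\min\{c(\alpha),I_0\}$ over couplings $\alpha$ of $\pi$ with itself such that $c(\alpha)>0$. Then $d_{\rm wr}\ge d_*$.*

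*Proof.* Fix $d<d_*$ and $\theta>0$, and let $\epsilon>0$ be small. Let $Z=\sum_x\pi^{\otimes n}(x)\ell(x)$. Since $Z$ is the likelihood ratio of the HSBM against the null model, $\mathbb P[Z<e^{-\epsilon n}]\le e^{-\epsilon n}$.

Call $x$ *typical* if its type is within $n^{-1/3}$ of $\pi$ and $\log\ell(x)\le n(dI_0/r+\epsilon)$. By Chebyshev's inequality, $X$ is a.a.s. typical. So is a posterior sample $X'$, because $(X',G)$ has the same law as $(X,G)$.

Let $Z_\theta$ be the contribution to $Z$ of the typical $x$ with $\|\alpha_{X,x}-\pi\otimes\pi\|_1\ge\theta$. For each joint type, bound $\ell(x)$ either by (5) or by typicality. For $X$ of type $\pi+o(1)$, the method of types and compactness give
$$\frac1n\log\mathbb E[Z_\theta\mid X]\le\sup_\alpha\Big(\frac dr\min\{c(\alpha),I_0\}-I(\alpha)\Big)+\epsilon+o(1).$$
The supremum is over couplings at distance at least $\theta$ from $\pi\otimes\pi$. By Pinsker's inequality, it is at most $-(1-d/d_*)\theta^2/2$. For small $\epsilon$, we conclude that $Z_\theta/Z\to0$ in probability. Thus $\alpha_{X,X'}\to\pi\otimes\pi$ in probability.

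Fix $y\in[q]$. Let $a_v=\mathbf 1\{X_v=y\}-\pi(y)$, and define $a'$ from $X'$ in the same way. For any estimator $U$,
$$\mathbb E\langle\mathbf 1_U,a\rangle^2\le n\,\mathbb E\big\|\mathbb E[aa^\top\mid G]\big\|_F\le n\big(\mathbb E\langle a,a'\rangle^2\big)^{1/2}=o(n^2).$$
So $|U\cap V_y|=\pi(y)|U|+o(n)$ a.a.s. for every $y$, and weak recovery is impossible. ∎

### B.2 Asymptotic thresholds

*Proof of Theorem 3(i).* Let $q\ge3$ and $u=1/q$. For $a\in[0,1]$, we claim that
$$a^r-u^r-ru^{r-1}(a-u)\le\frac{a\log(a/u)-a+u}{\log q-1}.$$
By the integral form of Taylor's theorem, after division by $(a-u)^2$ the left side is non-decreasing in $a$ and the right side is decreasing. So it suffices to check $a=1$. There the left side is at most $1$ and the right side is at least $1$.

For a coupling $\alpha$, sum this inequality over $a=q\,\alpha(x,y)$. We obtain
$$c(\alpha)=\frac{\sum_{x,y}\alpha(x,y)^r-q^{2-2r}}{(1-q^{1-r})^2}\le\frac{q^{1-r}I(\alpha)}{(1-q^{1-r})^2(\log q-1)}.$$
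Thus $d_2\ge(1-o(1))\,rq^{r-1}\log q$.

Now let $d=(1+\eta)q^{r-1}\log q$ with $\eta>0$. Call the vertices of $L_k$ *frozen*. Call an earlier vertex $v$ frozen if, for every $y\ne\sigma_v$, it has a downward hyperedge whose children are all frozen with color $y$. The color of a frozen vertex is determined by $T_k$ and $\sigma_{L_k}$.

If children are frozen with probability at least $p$, their parent is frozen with probability at least $1-q\exp(-dq^{1-r}p^{r-1})$. Fix $p<1$ with $(1+\eta)p^{r-1}>1$. For large $q$, this lower bound exceeds $p$, so the root is frozen with probability at least $p$ for every $k$. Hence $d_{\rm rec}\le(1+o(1))q^{r-1}\log q$.

The inequalities $d_2\le d_{\rm wr}\le r\,d_{\rm rec}$ now give all three asymptotics. ∎

*Proof of Theorem 3(ii).* By [GP24, Theorem 2], weak recovery in the two-community model is possible when $dI_0/r>\log2$. This is the upper bound.

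For the lower bound, parametrize couplings by their correlation $x$. By symmetry, take $x\in[0,1]$. Then
$$c(x)=\lambda^2\sum_{j\ge1}\binom r{2j}x^{2j},\qquad I(x)\ge\frac{x^2}2,\qquad I(1)=\log2 .$$
Let $B=\max\psi$. By (8), $c(1)\le\Gamma(B)I_0\le2BI_0$.

Fix $\eta\in(0,1)$. The ratio $c(x)/x^2$ is non-decreasing, and $c(1-\eta)\le2(1-\eta/2)^rc(1)$. So for $0<x\le1-\eta$,
$$\frac{c(x)}{I(x)}\le\frac{8B(1-\eta/2)^r}{(1-\eta)^2}\,I_0=o(I_0).$$
For $x\ge1-\eta$, we have $I(x)\ge I(1-\eta)$. Proposition 15 therefore gives $d_{\rm wr}\ge rI(1-\eta)/I_0$ for large $r$. Letting $\eta\to0$ proves the first claim.

If $\lambda=(B-1)/(2^{r-1}-1)$ with $B$ fixed, then $c(1)\sim2^{1-r}(B-1)^2$ and $I_0\sim2^{1-r}\Lambda(B)$. Since $d_2\le r\log2/c(1)$, we get $d_{\rm wr}/d_2\ge\Gamma(B)-o(1)$. Theorem 2 gives the reverse inequality. ∎

### B.3 Accuracy

*Proof of Corollary 5.* Apply Theorem 4 to the channel $\sigma_\rho\mapsto\arg\max_xY^0_\rho(x)$, without using the revealed labels. Output the list member that agrees with the most revealed labels.

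For a fixed labeling, the number of these agreements divided by $\eta n$ estimates its accuracy. By Hoeffding's inequality, the error exceeds $\epsilon/3$ with probability at most $2e^{-2\eta^2\epsilon^2n/9}$. A union bound proves the claim when $\gamma<\min\{\epsilon/3,\,2\eta^2\epsilon^2/9\}$. ∎

## C Discussions

### C.1 Comparison with known examples

For graph coloring with many colors, the factor two in Theorem 1 is visible from the known reconstruction threshold [Sly09] and weak recovery threshold [BMNN16, CKPZ18]. For hypergraph coloring, the corresponding transitions were predicted in [GDSZ17], and the second moment was analyzed in [DFG15] following [AN05]. The freezing argument in Appendix B is the standard one [MP03]. Theorem 1 shows that these models are extremal among all block models.

In spiked tensor models, conditioning the second moment on the noise can improve it by a factor two in squared signal strength [PWB20]. Proposition 15 uses conditioning of this kind. Theorem 2 shows that, in the limit $B\to1$, no refinement can gain more than a factor two in any HSBM.

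### C.2 Methods

Proposition 7 extends the elementary fact that a uniformly random map has one fixed point on average. It is related to the counting arguments behind the $f$-invariant [Bow10] and entropy inequalities on random regular graphs [BS18].

Revealing a few labels to control correlations goes back to [Mon08], and was used for broadcasting models in [ACGP21]. Strong data processing inequalities are commonly used to prove non-reconstruction, as in [GP23]. Here we apply one to the information lost in rounding, in order to construct an estimator.

### C.3 Further directions

**Fixed number of communities.** The examples attaining the factor $r$ have $q\to\infty$. We do not know the largest possible value of $d_{\rm wr}/d_{\rm rec}$ for fixed $q$.

**Unbounded weights.** Theorem 1 holds uniformly over all $\psi$, whereas the second moment method can lose a factor of order $B/\log B$. It remains open whether a comparably simple formula determines $d_{\rm wr}$ up to an absolute constant for all $\psi$.

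**Accuracy without revealed labels.** Corollary 5 uses revealed labels to choose from the list. It would be interesting to know when held-out hyperedges give the same accuracy, up to the symmetries of the model.
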